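# Universality of the $(\epsilon,\delta)$-LDP Polytope with Small Output Size or Small Input Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mechanisms under local differential privacy (LDP) can be sought among the extreme points of the privacy polytope. For $\delta>0$ these points have been listed only for very small alphabets (Elangovan and Jog, 2024; Rawat *et al.*, 2026). In this work we show that, for every $\epsilon\ge0$ and $0<\delta<1$, the $(\epsilon,\delta)$-LDP polytope is universal. Every rational polytope with an $L$-bit description is affinely isomorphic to one of its faces, and $\log_2L+O(\log\log L)$ outputs suffice. This is optimal up to the second-order term. Alternatively, $O(\sqrt L)$ inputs suffice. We also show that the largest extreme configuration with $m$ outputs has $(m-O(1))!$ points and that there are $2^{(m-O(1))!}$ extreme configurations. For $\epsilon=0$, there are $2^{\Theta(k^3)}$ extreme configurations with $k$ inputs and arbitrary output size.

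## I. Introduction

Under local differential privacy, each user passes their data through a randomized mechanism before releasing it. The private mechanisms with $k$ inputs and $m$ outputs form a polytope. The usual utilities, such as expected gain, mutual information and divergences between output distributions, are convex in the mechanism. Each is therefore maximized at an extreme point, and every extreme point is the unique maximizer of some expected gain.

For $\delta=0$, Kairouz *et al.* [1] showed that staircase mechanisms are optimal for all sublinear utilities, and Holohan *et al.* [2] described several families of extreme points. Pensia *et al.* [3] used extreme points to find optimal mechanisms for hypothesis testing with few outputs. Further structure was found recently in [4], [5].

For $\delta>0$, the results of [1] cover binary inputs and those of [3] cover binary outputs. When $\epsilon=0$, Elangovan and Jog [6] listed the extreme points for $m\le3$ and introduced the star configurations for larger $m$. Rawat *et al.* [7] listed the extreme points for $k\le3$ and found more extreme stars. These works leave open what the polytope looks like for general $k$, $m$ and $\epsilon$, and whether the short lists are the start of a manageable classification.

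### A. Our Contributions

We fix arbitrary $\epsilon\ge0$ and $0<\delta<1$.

(a) Every rational polytope of size $L$ is a face of an LDP polytope with $\log_2L+O(\log\log L)$ outputs, and of one with $O(\sqrt L)$ inputs (Theorem 1). A classification of the extreme mechanisms with $m$ outputs must therefore account for the vertices of all rational polytopes of size $2^m/m^{O(1)}$.

(b) The bound on the outputs is optimal up to its second-order term. The bound on the inputs is optimal up to a factor $O(\sqrt{\log L})$ when $\epsilon=0$ and $\delta$ is rational (Theorem 2). Pure LDP would need exponentially more outputs (Remark 1).

(c) For each $m$ there are finitely many extreme configurations, however large $k$ is. We give nearly matching bounds on their number and largest size (Theorem 3). For fixed $m$, this finiteness yields a polynomial-time search for optimal mechanisms in hypothesis testing (Corollary 1).

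(d) In the setting of [7], with $\epsilon=0$ and arbitrary output size, there are $2^{\Theta(k^3)}$ extreme configurations (Theorem 4).

The model for (a) is the universality theorem of De Loera and Onn [8] for three-way transportation polytopes. The part of our construction that fixes the scale adapts the star configurations of [6].

### B. Notation

We write $[a]=\{1,\dots,a\}$, $[a:b]=\{a,\dots,b\}$ and $q=e^\epsilon$. For a vector $p$ and a set $S$ of coordinates, $p(S)=\sum_{y\in S}p_y$, and $p|_S$ is $p$ with its entries outside $S$ set to zero. The unit vectors are $e_y$, and $1_S$ is the indicator vector of $S$. Unless stated otherwise, implied constants depend only on $\delta$. In all constructions they are absolute for $\delta\le1/2$.

## II. Background

**Definition 1 (LDP polytope).** $\mathcal P^{k,m}$ is the set of $k\times m$ matrices $T$ whose rows $T_x$ sum to one and satisfy
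$$T_{x,y}\ge0,\qquad T_x(S)-q\,T_{x'}(S)\le\delta \tag{1}$$
for all $x,x'\in[k]$, $y\in[m]$ and $S\subseteq[m]$.

For a given ordered pair of rows, the privacy inequalities together say that $\sum_y(T_{x,y}-qT_{x',y})_+\le\delta$. They hold whenever the two rows are within total variation distance $\delta$.

**Definition 2 (Faces and configurations).** A *face* of a polyhedron is obtained by turning some defining inequalities into equalities. An *extreme matrix* is a vertex of $\mathcal P^{k,m}$. The set of its distinct rows is an *extreme configuration*, and these rows are its *points*.

The smallest face containing a nonempty set is cut out by the defining inequalities that are tight on that whole set. Appending zero columns preserves faces and extreme matrices.

**Definition 3 (Size).** A nonempty polytope has *size at most $L$* if it equals $\{\xi\in\mathbb R^d:C\xi\le c\}$ for integer $C,c$, where $d$, the number of inequalities, and the numbers of binary digits of the nonzero entries of $C$ and $c$ sum to at most $L$.

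We use two classical combinatorial facts.

**Lemma 1 (Beneš network, see [9]).** Every permutation $\sigma$ of the subsets of $[n]$ can be written as $\sigma_{2n-1}\circ\cdots\circ\sigma_1$, where each $\sigma_\ell$ is a permutation and $|\sigma_\ell(\omega)\,\triangle\,\omega|\le1$ for all $\omega\subseteq[n]$.

**Lemma 2 (Cover-free families, cf. [10]).** For $t\ge2$ there are $t$ nonempty subsets of a set of size $O(\log t)$, none contained in the union of three or fewer of the others.

*Proof:* Choose the subsets of $[s]$ independently and uniformly. The probability of failure is at most $t^4(15/16)^s$. ∎

## III. Faces of the LDP Polytope

**Theorem 1 (Universality).** Let $\epsilon\ge0$ and $0<\delta<1$. Every polytope of size at most $L$ is affinely isomorphic to a face of $\mathcal P^{k,m}$, with either of the following choices:

1. $m\le\log_2L+O(\log\log L)$ and $k=O(L\log L)$;
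2. $k=O(\sqrt L)$ and $m=O(L)$.

The proof passes through two intermediate objects. The first is a standard normal form.

**Definition 4 (Additive system).** An *additive system* has variables in $[0,1]$ and equations of the forms $x_i+x_j=x_l$ and $x_i=1$. Indices may repeat. Its *length* is the number of variables plus the number of equations.

**Lemma 3.** Every polytope of size at most $L$ is affinely isomorphic to the solution set of an additive system of length $O(L)$.

The proof is in the Appendix. The second object does not involve $\epsilon$ or $\delta$.

**Definition 5 (Threshold polyhedron).** Let $A\ne\emptyset$, $B$ and $U\subseteq Y$ be finite sets, and let $R_b\subseteq Y$ for $b\in B$. The *threshold polyhedron* $\mathcal Z$ consists of the points $(h,\zeta,v)\in\mathbb R^Y\times\mathbb R^{A\times Y}\times\mathbb R^B$ such that $h_y=1$ for $y\in U$ and
$$0\le\zeta_{a,y}\le h_y,\qquad v_b\le1,\qquad v_b\le\zeta_a(R_b) \tag{2}$$
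for all $a\in A$, $b\in B$, $y\in Y$. A nonempty face of $\mathcal Z$ is *admissible* if $h_y\le1$, $v_b\ge0$ and $h(R_b)\le|U|$ hold on it for all $y$ and $b$.

In the next lemma, the number of outputs does not depend on $|A|$ or $|B|$. This will let few outputs carry exponentially many variables $v_b$.

**Lemma 4 (Transfer Lemma).** Let
$$K=\left\lceil\frac{7(|Y|+2)}{(1-\delta)(|U|+2)}\right\rceil .$$
Every admissible face $F$ is affinely isomorphic to a face of $\mathcal P^{k,m}$ with
$$k=|A|+|B|+|U|+K+5,\qquad m=|Y|+K+5 .$$

*Proof:* Add two new elements $y_1,y_2$ to $U$ and $Y$, and add a new element $b_0$ to $B$ with $R_{b_0}=\{y_1\}$. Impose $v_{b_0}=1$ and $\zeta_{a,y_1}=\zeta_{a,y_2}=1$ for all $a$. This turns $F$ into an isomorphic admissible face of the enlarged polyhedron. All symbols now refer to the enlarged objects. Put
$$r=|U|,\qquad V=Y\setminus U,\qquad D=Kr-1\ge\frac{6|Y|}{1-\delta}.$$

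*Step 1: the matrices.* The columns are the elements of $Y$, the padding columns $P=\{p_0,\dots,p_K\}$, and two further columns $*$ and $\infty$. Let
$$\pi=(r-1)e_{p_0}+r\sum_{i=1}^Ke_{p_i},\qquad\text{so that }\pi(P)=D+r .$$
Given $(h,\zeta,v)$, define the *upper* vectors
$$z_\circ=h+\pi,\qquad z_a=h-\zeta_a+e_*+\pi\quad(a\in A),$$
and the *lower* vectors
$$\begin{aligned}
w_b&=h|_{Y\setminus R_b}+(1-v_b)e_*+re_{p_1}+h(R_b)e_{p_2}&&(b\in B),\\
c_i&=h+e_*+re_{p_i}&&(i\in[K]),\\
g_y&=h|_V+e_y+(r-1)e_{p_0}+re_{p_1}&&(y\in U),\\
g&=h|_V+re_{p_1}+re_{p_2}.
\end{aligned}$$
Multiply the upper vectors by $\delta/D$ and the lower vectors by $\delta/(qD)$. Then fill column $\infty$ so that each row sums to one. This defines an injective affine map $(h,\zeta,v)\mapsto T(h,\zeta,v)$ into matrices of the stated dimensions.

*Step 2: $T(F)\subseteq\mathcal P^{k,m}$.* Fix a point of $F$, and let $\theta=3|Y|\delta/D\le\delta(1-\delta)/2$. Outside column $\infty$ all entries are nonnegative, an upper row has mass in $[\delta,\delta+\theta]$, and a lower row has mass at most $\theta$. So all rows are probability vectors.

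Two upper rows differ only in $Y\cup\{*,\infty\}$ and are within total variation distance $\theta$. Two lower rows are also within distance $\theta$. It remains to compare rows of different kinds.

By admissibility, $\rho(z,w)=\sum_y(z_y-w_y)_+$ takes the following values.

| | $w_b$ | $c_i$ | $g_y$ | $g$ |
|---|---|---|---|---|
| $z_\circ$ | $D$ | $D$ | $D$ | $D$ |
| $z_a$ | $D+v_b-\zeta_a(R_b)$ | $D$ | $D+1-\zeta_a(U\setminus\{y\})$ | $D+1-\zeta_a(U)$ |

Each value is at most $D$, by (2) and because $\zeta_{a,y_1}=\zeta_{a,y_2}=1$.

Let $T_x$ be an upper row and $T_{x'}$ a lower row, coming from $z$ and $w$. Since $T_{x,\infty}\le1-\delta\le T_{x',\infty}$,
$$\sum_y(T_{x,y}-qT_{x',y})_+=\frac\delta D\rho(z,w)\le\delta .$$
Equivalently, $s+o\ge1-\delta$, where $s=T_{x,\infty}$ and $o=\frac\delta D\sum_y\min(z_y,w_y)$. Note that $o\le\theta\le1-\delta-\theta\le s$.

For the opposite order we need $\sum_y\min(T_{x',y},qT_{x,y})\ge1-\delta$. If $qs\ge T_{x',\infty}$, column $\infty$ alone contributes at least $1-\theta$. Otherwise the sum is at least
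$$qs+o/q=s+o+(q-1)(s-o/q)\ge1-\delta .$$

*Step 3: $T(F)$ is a face.* Let $T'$ belong to the smallest face containing $T(F)$. Drop column $\infty$, undo the scaling, and mark the resulting vectors with primes. For an upper vector $z$, a lower vector $w$ and a set $S$ of the remaining columns, (1) gives
$$z'(S)-w'(S)\le D. \tag{3}$$
Entries that vanish throughout $T(F)$ vanish in $T'$. Likewise, (3) is an equality whenever $z(S)-w(S)=D$ throughout $F$. If in that case $z_y=w_y$ throughout $F$, then the equalities for $S$ and $S\triangle\{y\}$ give $z'_y=w'_y$. We call this a *tie*. For $\epsilon=0$ it is one of the perturbation equations of [6].

Write $z'_\circ=h'+\pi'$, with $h'$ supported on $Y$ and $\pi'$ on $P$. The vector $z_\circ$ is tight with every lower vector on $S=Y\cup P$. On these columns, every entry of a lower vector is zero or tied to $z_\circ$, except the $p_2$-entry of $w_b$. Moreover, all primed lower vectors have the same mass $h'(Y)+\pi'(P)-D$ on $Y\cup P$. We compare these masses.

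- The vectors $c'_i$ give $\pi'_{p_1}=\dots=\pi'_{p_K}$.
- The vectors $g'_y$ show that $h'$ is a constant $t$ on $U$.
- Comparing $g'$ with $c'_1$ and with $g'_y$ gives $\pi'_{p_2}=rt$ and $\pi'_{p_0}=(r-1)t$.
- The mass of $c'_1$ gives $D=\pi'(P)-\pi'_{p_1}=Dt$. Hence $t=1$ and $\pi'=\pi$.
- Comparing $w'_b$ with $c'_1$ shows that its $p_2$-entry is $h'(R_b)$.

Next, every $z_a$ is tight with every $c_i$ on $S=P$, with ties in columns $p_i$ and $*$. The ties in $p_1,\dots,p_K$ and the equality on $P$ give $z'_a|_P=\pi$. The ties in $*$ show that all $z'_a$ and $c'_i$ have the same entry $t_*$ there.

The pair $(z_a,w_{b_0})$ is tight on $P\cup\{y_1,*\}$. Both vectors vanish at $y_1$, and $w_{b_0}$ vanishes at $*$. This gives $(D+r+t_*)-(r+1)=D$, so $t_*=1$.

We have shown that $T'=T(h',\zeta',v')$, where $\zeta'_a=h'-z'_a|_Y$ and $v'_b=1-w'_{b,*}$. For matrices of this form, every inequality in (2) is one of the inequalities (1):

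- $\zeta_{a,y}\le h_y$ and $v_b\le1$ say that entries are nonnegative;
- $\zeta_{a,y}\ge0$ is (3) for $(z_a,c_1)$ on $P\cup\{y\}$;
- $v_b\le\zeta_a(R_b)$ is (3) for $(z_a,w_b)$ on $P\cup R_b\cup\{*\}$.

Thus $(h',\zeta',v')$ lies in $\mathcal Z$, and every inequality that is tight throughout $F$ is tight at it. It therefore lies in $F$, and $T'\in T(F)$. ∎

We now encode an additive system with a small set $Y$. Each variable $v_b$ has the address $R_b$, and each equation interacts only with the addresses contained in a certain set.

**Lemma 5.** The solution set of a solvable additive system of length $N$ is affinely isomorphic to an admissible face with
$$U=Y,\qquad |Y|\le\log_2N+O(\log\log N),\qquad |A|+|B|=O(N\log N).$$
Every variable of the system appears among the coordinates $v_b$.

*Proof:* Let $n=\lceil\log_2N\rceil+2$, and call the subsets of $[n]$ *words*. We label words by variables. Give each equation $x_i+x_j=x_l$ its own word $\omega\subseteq[3:n]$, and label $\omega\cup\{1\}$, $\omega\cup\{2\}$, $\omega\cup\{1,2\}$ by $x_i,x_j,x_l$. Label the remaining words so that every variable is used. Let $\sigma$ be a permutation of the words whose cycles are the label classes, and factor it by Lemma 1.

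Let $B$ be the set of *nodes* $(\ell,\omega)$, with $\ell$ taken modulo $2n-1$. Consider the following equations in $v\in[0,1]^B$:

- the *copies* $v_{\ell-1,\omega}=v_{\ell,\sigma_\ell(\omega)}$, for all $\ell\in[2n-1]$ and all words $\omega$;
- the *additions* $v_{0,\omega\cup\{1\}}+v_{0,\omega\cup\{2\}}=v_{0,\omega\cup\{1,2\}}$, for the words $\omega$ given to equations;
- $v_{0,\omega}=1$, whenever the system sets the label of $\omega$ to $1$.

The copies say exactly that $v_{0,\cdot}$ is constant on label classes and determines the other layers. So this system has the same solution set as the original one, up to affine isomorphism.

Give the node $(\ell,\omega)$ the *tag* $(\ell,|\omega|,\sum_{j\in\omega}j)$. There are $O(n^4)$ tags. By Lemma 2, we may assign to the tags $\tau$ a cover-free family $(C_\tau)$ on a new set $C$ of size $O(\log n)$. Put
$$Y=\{0\}\cup[n]\cup C,\qquad R_{(\ell,\omega)}=\{0\}\cup\omega\cup C_{\mathrm{tag}(\ell,\omega)} .$$
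Let $A$ be the set of copies and additions. For $a\in A$, let $S_a$ be the union of $R_b$ over the two or three nodes $b$ of $a$.

We claim that $R_b\subseteq S_a$ only if $b$ is a node of $a$. Let $W$ be the union of the words in $a$. Each of these words is $W$ or $W$ with one element removed. Suppose $R_{(\ell',\omega')}\subseteq S_a$. By cover-freeness, $(\ell',\omega')$ has the same tag as some node $(\ell,\omega)$ of $a$. Then $\ell'=\ell$, and $\omega'$ is a subset of $W$ with the same size and sum as $\omega$. Hence $\omega'=\omega$, proving the claim.

Define a face by the following conditions. Set $\zeta_a=1$ outside $S_a$. Set $\zeta_a=0$ on $S_a$, except at coordinate $0$ for a copy and at coordinates $1,2$ for an addition. Require $v_b=\zeta_a(R_b)$ for each node $b$ of $a$, and impose the equations $v_{0,\omega}=1$ listed above.

For a copy, the two nodes now both have value $\zeta_{a,0}$. For an addition, the three nodes have values $\zeta_{a,1}$, $\zeta_{a,2}$ and $\zeta_{a,1}+\zeta_{a,2}$. Every node occurs in a copy, so $v\in[0,1]^B$. Thus $v$ solves the system and determines $\zeta$ affinely.

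Conversely, every solution $v$ gives a point of the face. Indeed, if $b$ is not a node of $a$, the claim gives $\zeta_a(R_b)\ge1\ge v_b$. The face is admissible because $U=Y$ and $v\ge0$. ∎

To use few inputs, we instead store variables in columns and equations in pairs of rows.

**Definition 6 (Rectangle system).** A *rectangle system* on a grid $A\times B$ is a list of nonempty rectangles $A_y\times B_y$, $y\in V$. A *solution* assigns weights $h_y\ge0$ so that the rectangles through each cell have total weight $1$.

**Lemma 6.**

1. The solution set of an additive system of length $N$ is affinely isomorphic to that of a rectangle system with $O(G^2)$ rectangles on a $G\times G$ grid, where $G=\Theta(\sqrt N)$. A variable with $j$ occurrences appears as the weight of at least $j$ rectangles.
2. If a rectangle system with $|A|,|B|=\Theta(G)$ and $O(G^2)$ rectangles is solvable, its solution set is affinely isomorphic to a face of $\mathcal P^{k,m}$ with $k=O(G)$ and $m=O(G^2)$.

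*Proof:* 1) For each variable $x$, add a variable $\bar x$ with $x+\bar x=1$. Replace $x_i+x_j=x_l$ by $x_i+x_j+\bar x_l=1$. Then give each occurrence of a variable its own copy. Link consecutive copies $x,x'$ by a new variable $x''$ and the equations $x+x''=1=x''+x'$. We now have $O(N)$ nonnegative variables, each occurring between one and three times. Each equation says that at most three distinct variables sum to $1$.

Choose $s=\Theta(\sqrt N)$ large enough, and put $G=5s$. Inside $[s]\times[s]$, give distinct cells to all equations and all occurrences, placing the occurrences of each variable in one row. The cells of these occurrences form the rectangle of that variable.

Treat the occurrences one at a time. For an occurrence at $(i,j)$ belonging to the equation at $(i',j')$, choose $a,b\in[s+1:5s]$ such that $(i,b)$, $(a,b)$ and $(a,j')$ are unused. At most $s$ values of $b$, at most $3s$ values of $a$, and at most $s^2$ further pairs are excluded, so a choice exists. Add the four two-cell rectangles joining consecutive cells of the path
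$$(i,j),\ (i,b),\ (a,b),\ (a,j'),\ (i',j').$$
If the variable has weight $x$, the first four cells force the weights $1-x,\ x,\ 1-x,\ x$. The cell $(i',j')$ therefore imposes the intended equation. Finally, make each unused cell a rectangle by itself. Every cell lies in at most three rectangles, so there are $O(G^2)$ of them.

2) Let $U$ be a new set of size $|A|$. Put $Y=U\cup V$ and $R_b=\{y\in V:b\in B_y\}$. Take the face on which $v_b=1=\zeta_a(R_b)$ for all $a,b$, and on which $\zeta_{a,y}=h_y$ if $y\in V$ and $a\in A_y$, with $\zeta_{a,y}=0$ otherwise. The coordinates $(h_y)_{y\in V}$ identify this face with the solution set.

On this face $h\le1$. Summing the cell equations over grid column $b$ gives $h(R_b)\le|A|=|U|$. So the face is admissible, and Lemma 4 applies with $K=O(G)$. ∎

*Proof of Theorem 1:* Apply Lemma 3. Part 1 then follows from Lemmas 5 and 4, where $K=\lceil7/(1-\delta)\rceil$ because $U=Y$. Part 2 follows from Lemma 6. ∎

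## IV. Extreme Matrices for Fixed $m$ or Fixed $k$

We now bound what extreme matrices can contain. The next lemma parametrizes a mechanism by the largest probability it gives to each event. This extends the use of column maxima and minima for pure LDP in [3]. The bound $m!$ on the number of vertices is that of Derks and Kuipers [11] for cores of cooperative games; we include its short proof.

**Lemma 7.** For $m\ge2$ there is a list of at most $2^{(m^2+1)2^m}$ polytopes in the probability simplex, depending only on $m,\epsilon,\delta$, such that:

1. every matrix whose rows lie in one listed polytope is $(\epsilon,\delta)$-LDP;
2. each listed polytope has at most $m!$ vertices;
3. every extreme configuration with $m$ outputs is a set of vertices of one listed polytope.

*Proof:* Let $\mathcal U$ be the polytope of functions $u:2^{[m]}\to[0,1]$ with $u(S)+q\,u(S^c)\le q+\delta$ for all $S$. Put
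$$\mathcal K(u)=\{p\in\mathbb R^m:\ p([m])=1,\ p(S)\le u(S)\text{ for all }S\}.$$
Since $u\le1$, its points are nonnegative. For $p,p'\in\mathcal K(u)$,
$$p(S)\le u(S)\le q(1-u(S^c))+\delta\le q\,p'(S)+\delta .$$
So $\mathcal K(u)$ has property 1.

At a vertex $p$ of $\mathcal K(u)$, choose tight sets $\mathbf S=(S_1,\dots,S_{m-1})$ whose indicators form a basis together with $1_{[m]}$. The simplex with vertices $0,1_{[m]},1_{S_1},\dots,1_{S_{m-1}}$ lies in $[0,1]^m$ and has volume at least $1/m!$. Every vector in its interior, viewed as a linear functional, is maximized over $\mathcal K(u)$ only at $p$. The simplices of different vertices thus have disjoint interiors, which gives property 2. Note also that $p=p_{\mathbf S}(u)$ for an affine map $p_{\mathbf S}$ depending only on $\mathbf S$.

Consider the polytope of pairs $(T,u)$ with $u\in\mathcal U$ and all rows of $T$ in $\mathcal K(u)$. It projects onto $\mathcal P^{k,m}$, since we may take $u(S)=\max_xT_x(S)$. Hence an extreme matrix $T$ lifts to a vertex $(T,u)$. By property 1, each row is a vertex of $\mathcal K(u)$, say $T_x=p_{\mathbf S_x}(u)$.

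Impose on an unknown $u'$ the constraints of $\mathcal U$ that are tight at $u$, as equalities. Impose also
$$p_{\mathbf S_x}(u')(S)=u'(S)\qquad\text{whenever }T_x(S)=u(S).$$
Any solution $u'$, together with the rows $p_{\mathbf S_x}(u')$, satisfies all the equalities that hold at the vertex $(T,u)$. So $u$ is the only solution, and $2^m$ of these equations determine it. They come from a collection of at most $2^{m^2}+3\cdot2^m\le2^{m^2+1}$ equations that does not depend on $k$. At most $2^{(m^2+1)2^m}$ functions $u$ arise, and we list their polytopes $\mathcal K(u)$. ∎

For fixed $k$ we use the standard decomposition of $\ell_1$ distances into cuts.

**Lemma 8.** Let $\epsilon=0$. Up to permuting columns and deleting zero columns, there are $2^{O(k^3)}$ extreme matrices with $k$ rows. If $\delta$ is rational with denominator $d$, the entries of each have a common denominator at most $d\,(k^2)!$.

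*Proof:* Write each column of an extreme matrix as a positive combination of the indicators of its distinct nonempty upper level sets. Let $\lambda$ be the vector of all these coefficients. Keeping the sets fixed, the matrix is an injective linear function of $\lambda$.

The level sets of a column are nested. Hence, for $\lambda\ge0$, the row sums and the quantities $\sum_y(T_{x,y}-T_{x',y})_+$ are $k^2$ linear forms in $\lambda$ with coefficients in $\{0,1\}$. By extremality, the row sums and the tight privacy constraints determine $\lambda$. So $\lambda$ has at most $k^2$ coordinates, and Cramer's rule gives the denominator bound.

The matrix is specified by at most $k^2$ subsets of $[k]$, their grouping into columns, and the set of tight pairs. There are $2^{O(k^3)}$ such choices. ∎

**Theorem 2 (Optimality).**

1. If every polytope of size at most $L$ is affinely isomorphic to a face with $m$ outputs and any number of inputs, then $m\ge\log_2L-2\log_2\log_2L-O(1)$.
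2. Let $\epsilon=0$ and let $\delta$ be rational. If every such polytope is affinely isomorphic to a face with $k$ inputs and any number of outputs, then $k=\Omega(\sqrt{L/\log L})$.

*Proof:* For each integer $1\le j<2^{L-12}$, the trapezoid $\{0\le\xi_2\le1,\ 0\le\xi_1\le1+j\xi_2\}$ has size at most $L$. A face isomorphic to it has four extreme matrices satisfying
$$T^{(4)}-T^{(3)}=(j+1)\bigl(T^{(2)}-T^{(1)}\bigr)\ne0 .$$
Thus $j$ is determined by four entries of extreme matrices. By Lemma 7, at most $m\cdot m!\cdot2^{(m^2+1)2^m}$ numbers occur as such entries. Hence $L=O(m^22^m)$, which proves part 1.

The matrix $T^{(2)}-T^{(1)}$ also has a nonzero entry of absolute value at most $1/(j+1)$. In part 2, Lemma 8 then gives $j+1\le(d\,(k^2)!)^2$. Hence $L=O(k^2\log k)$. ∎

**Remark 1.** The assumption $\delta>0$ is essential in Theorem 1. For $\delta=0<\epsilon$, the proof of Lemma 7 can be run with the polytopes $\{p:a\le p\le qa,\ p([m])=1\}$, where $a\in\mathbb R_+^m$. The vector $a$ is then determined by $m$ equations of the forms $a_y=0$ and $\sum_yq^{s_y}a_y=1$ with $s\in\{0,1\}^m$. Only $2^{O(m^2)}$ numbers occur as entries, so the trapezoids require $\Omega(\sqrt L)$ outputs.

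Pensia *et al.* [3] give a polynomial-time search for approximate LDP when $m=2$, and pass to a relaxed privacy notion for larger $m$. Lemma 7 handles every fixed $m$ under the original notion.

**Corollary 1.** Fix $m\ge2$ and $M$. For distributions $\mu_1,\dots,\mu_M$ on $[k]$, the joint range $\{(\mu_1T,\dots,\mu_MT):T\in\mathcal P^{k,m}\}$ has $O_{m,M}(k^{Mm-1})$ extreme points. For rational data, a list of mechanisms attaining all of them can be computed in polynomial time. This list contains a maximizer of every quasi-convex function of the output distributions.

*Proof:* Each extreme point of the joint range is the image of an extreme matrix. By Lemma 7, it is a vertex of the image of $\mathcal K^k$ for a listed polytope $\mathcal K$. This image is a Minkowski sum of $k$ polytopes in $\mathbb R^{Mm}$, each with at most $m!$ vertices. Its normal fan is refined by an arrangement of $O_m(k)$ hyperplanes through the origin. Such an arrangement has $O_{m,M}(k^{Mm-1})$ chambers, which can be enumerated in polynomial time in fixed dimension [12]. A valid list of polytopes is found by solving the boundedly many linear systems in the proof of Lemma 7 and keeping the solutions that lie in $\mathcal U$. ∎

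## V. Some Large Families of Extreme Configurations

Let $\kappa(m)$ be the largest number of points in an extreme configuration with $m$ outputs, and let $\nu(m)$ be the number of these configurations. Put $c=10+\lceil7/(1-\delta)\rceil$, so that $c=18$ for $\delta\le1/8$.

**Theorem 3.** For $\epsilon\ge0$, $0<\delta<1$ and $m>c$,
$$(m-c)!\le\kappa(m)\le m!,\qquad (m-c)!\le\log_2\nu(m)\le m!+(m^2+1)2^m .$$

*Proof:* The upper bounds follow from Lemma 7. For the lower bounds, let $n=m-c$ and $f(j)=2^{j-n}$, and take
$$U=Y=[n]\cup\{0,\alpha,\beta,\tau_0,\tau_1\}.$$
We construct a vertex of a threshold polyhedron. For $\omega\subseteq[n]$ and $j\in[n]$, use the following sets $R_b$ and values $v_b$.

| Set | Value |
|---|---|
| $M_\omega=\omega\cup\{0,\tau_{\lvert\omega\rvert\bmod2}\}$ | $f(\lvert\omega\rvert)$ |
| $I_j=[j]\cup\{0,\alpha\}$ | $f(j-1)$ |
| $J_j=[j]\cup\{0,\beta\}$ | $f(j-1)$ |
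| $H_j=[j]\cup\{0,\alpha,\beta\}$ | $f(j)$ |

There are three kinds of vectors $\zeta_a$.

*Copies.* Take the pairs $(M_\omega,M_{\omega'})$ with $|\omega|=|\omega'|=|\omega\cup\omega'|-1$, and the pairs $(I_j,M_{[j-1]})$, $(J_j,M_{[j-1]})$ and $(H_j,M_{[j]})$. The two sets of a pair have the same value. No set in the table that is contained in their union has a larger value; the parity coordinates exclude the sets $M_\omega$ of the next size. Let $\zeta_a$ equal the common value at coordinate $0$, vanish on the rest of the union, and equal $1$ elsewhere. Then (2) holds, with equality at both sets of the pair.

*Additions.* For $j\in[n]$, let $\zeta_a$ equal $f(j-1)$ at $\alpha$ and $\beta$, vanish on $[j]\cup\{0\}$, and equal $1$ elsewhere. The sets contained in $H_j$ are $I_i,J_i,H_i$ for $i\le j$. So (2) holds, with equality at $I_j,J_j,H_j$.

*Permutation vectors.* Let $\Pi$ be any set of permutations of $[n]$. For $\phi\in\Pi$, take the vector
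$$\zeta_0=f(0),\qquad \zeta_{\phi(j)}=f(j-1)\ \ (j\in[n]),\qquad \zeta_\alpha=\zeta_\beta=1,\qquad \zeta_{\tau_0}=\zeta_{\tau_1}=0 .$$
These are the familiar marginal vectors of a convex game. They satisfy
$$\zeta(M_\omega)\ge f(0)+\sum_{j=1}^{|\omega|}f(j-1)=f(|\omega|),$$
with equality at $\omega=\phi([j])$ for $0\le j\le n$. All other sets contain $\alpha$ or $\beta$, so (2) holds.

We check that the tight inequalities determine this point. They fix all entries of $\zeta$ that equal $0$ or $1$. The copies force the value of $M_\omega$ to depend only on $|\omega|$. Together with the additions, they force it to double when $|\omega|$ increases by one. The value of $M_{[n]}$ is $1$, so $v$ is determined. The equalities noted above then determine every $\zeta_a$.

The point is therefore an admissible vertex. Lemma 4 gives an extreme matrix with $|Y|+K+5=m$ columns. The rows coming from permutations are distinct from one another and from all other rows, and the other rows do not depend on $\Pi$. The $2^{n!}$ choices of $\Pi$ thus give distinct configurations, the largest of which has at least $n!$ points. ∎

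**Theorem 4.** Let $\epsilon=0$ and $0<\delta<1$. Up to permuting columns and deleting zero columns, there are $2^{\Theta(k^3)}$ extreme configurations arising from matrices with at most $k$ rows. The lower bound holds for every $\epsilon\ge0$.

*Proof:* The upper bound follows from Lemma 8. For the lower bound, apply Lemma 6(1) to the system
$$x_j+x_1=x_{j+1}\quad(j\in[N-1]),\qquad x_N=1 .$$
The resulting rectangle system has a unique solution, in which at least $N$ rectangles have weight $1/N$. Fix $N$ of them.

Add $G$ new rows to the grid, and enlarge the row set of each fixed rectangle by an arbitrary set of new rows. Also make each new cell a rectangle by itself. The old cells still determine the old weights. The enlarged rectangles put weight at most $1$ on each new cell, so the new system again has a unique solution.

By Lemma 6(2), the $2^{NG}$ choices give extreme matrices of common dimensions $O(G)\times O(G^2)$. They are distinct: in the column of an enlarged rectangle, $z_a$ vanishes exactly when $a$ is one of its rows. Take $N$ to be a small enough constant multiple of $k^2$ that there are at most $k$ inputs. Then $NG=\Omega(k^3)$. Each equivalence class of configurations arises from at most $k^km!=2^{O(k^2\log k)}$ of these matrices, which proves the bound. ∎

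**Example 1.** Apply Lemmas 5 and 4 to the system
$$x_0=1,\qquad x_j+x_j=x_{j-1}\quad(j\in[N]),\qquad x_N+x'=x_0 .$$
Its unique solution has $x'=1-2^{-N}$, so the resulting extreme matrix has the entry $\delta2^{-N}/(qD)$ in column $*$. We may take $N=2^m/m^{O(1)}$. Hence, for every large $m$, there is an expected-loss problem with $m$ outputs whose unique optimal $(\epsilon,\delta)$-LDP mechanism uses a positive probability smaller than $2^{-2^m/m^{O(1)}}$.

## Appendix: Proof of Lemma 3

We remove large coefficients by binary expansion, as in [8]. Let $Q=\{\xi:C\xi\le c\}$ have size at most $L$. The product of $1+|a|$ over all entries $a$ of $[C\ c]$ is at most $2^L$. It bounds the absolute value of every minor, and the sum of the absolute values in every row. By Cramer's rule, $|\xi_j|\le2^L$ at the vertices of $Q$, and hence on all of $Q$.

Introduce a zero variable $o$ by $o+o=o$. Introduce $t_0,\dots,t_{2L+2}$ by $t_0=1$ and $t_i+t_i=t_{i-1}$. Put $t=t_{2L+2}$ and $s=t_{L+2}=2^Lt$. Represent $\xi_j$ by the variable $x_j=s+t\xi_j$, which lies in $[0,2s]$ when $\xi\in Q$. The $i$-th inequality becomes
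$$\sum_j(C_{i,j}x_j-C_{i,j}s)\le c_it .$$

Move each term with a negative coefficient to the other side. Both sides are now nonnegative integer combinations of variables. Compute them by doubling and adding, with a new variable for each partial result and with $o$ for an empty sum. This takes $O(1)$ equations per binary digit. One further variable and equation express that the left side plus a nonnegative slack equals the right side.

For $\xi\in Q$, all partial results and slacks lie between $0$ and $2^L\cdot2s=1/2$. So $\xi$ gives a solution of the system, and this solution depends affinely on $\xi$. Conversely, any solution is determined by the numbers $\xi_j=(x_j-s)/t$, and its nonnegative slacks show that $\xi\in Q$. The system has length $O(L)$. ∎
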